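# Autocorrelation Changes the Minimax Rate in Time-varying Nonparametric Regression under Unconditional Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pointwise estimation of a twice continuously differentiable time-varying regression function of one regressor, with stable and smooth time-varying AR($p$) errors. As in Li and Li (2020), the data are mixing and the innovations are i.i.d. with conditional mean zero. The innovations have $s\ge4$ moments, but their conditional variance given the regressors need not be bounded. We assume that the regressor has a density bounded above and below on $[0,1]$, and bounded pairwise densities. The minimax rate is shown to be $T^{-s/(3s+1)}$ at a time where all autoregressive coefficients vanish and $T^{-(2s-2)/(6s-5)}$ at any other time, and the transition between the two is determined. Thus $T^{-1/3}$ is unattainable under these conditions, and autocorrelation improves the exponent. No estimator based only on the regressors and the exactly prewhitened responses obtains this improvement. A feasible three-step estimator does, by giving large weight to observations that follow large shocks. If the innovations are also conditionally symmetric, the exponent increases with each nonzero coefficient.

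## 1 Introduction

Regressions on economic and financial time series seldom have uncorrelated errors, and the size of the errors often depends on the regressors. For stationary data there are several ways to profit from autocorrelation. Xiao et al. (2003), Su and Ullah (2006) and Liu et al. (2010) prewhiten: they subtract from each response the part of its error predicted by earlier residuals. Linton and Mammen (2008) gain more, because each value of the regression function also appears in the equations for later innovations. Linton and Xiao (2019) weight the data for dynamic heteroskedasticity. In these papers the gain is a constant factor in the asymptotic variance.

Vogt (2012) developed kernel estimation for locally stationary regressors. Li and Li (2020) studied a prewhitening procedure of Li and You for the model
$$
Y_t=g(t/T,X_t)+e_t,\qquad e_t-\sum_{k=1}^p\phi_k(t/T)e_{t-k}=\epsilon_t,\qquad t=1,\dots,T. \tag{1.1}
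$$
They assume that the $\epsilon_t$ are i.i.d., have a finite moment of order $s>2$, and have mean zero given past errors and current and past regressors. They state limit theorems that give the rate $T^{-1/3}$ for both their preliminary and their prewhitened estimator, the latter with smaller variance. Unlike Vogt, they place no bound on conditional moments given the regressor.

In this paper we ask what the best possible rate is for this class of errors. Fix $(u_0,x_0)\in(0,1)^2$, and put $\tau=\max_k|\phi_k(u_0)|$ and
$$
r_T(\tau)=\min\Big\{T^{-s/(3s+1)},\ \big(T^{s-1}\tau^{s-2}\big)^{-2/(6s-5)}\Big\}. \tag{1.2}
$$
The two terms cross at $\tau_*=T^{-1/(6s+2)}$. Under conditions (A1)–(A5) of Section 3, which include bounds on the marginal and pairwise densities of the regressor, we prove the following.

1. For $s>2$ and every coefficient function $\phi$, no estimator of $g(u_0,x_0)$ is uniformly faster than $r_T(\tau)$. This holds even for known $\phi$ and i.i.d. uniform regressors (Theorem 3.1).
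2. For $s\ge4$, one estimator attains $r_T(\tau)$ uniformly, without knowing $\phi$ (Theorem 3.2).
3. From the exactly prewhitened sample $(X_t,\,g(t/T,X_t)+\epsilon_t)$, no estimator is uniformly faster than $T^{-s/(3s+1)}$ (Corollary 3.1). So for $s\ge4$ and fixed $\tau>0$, prewhitening loses a power of $T$.
4. Suppose that $s\ge4$, that $\phi$ is fixed with $q$ coefficients nonzero at $u_0$, and that the innovations are conditionally symmetric. Then the minimax rate is $T^{-m/(3m+1)}$ with $m=(q+1)s$ (Theorem 3.3).

For fixed $\phi$, all these rates have the form $T^{-m/(3m+1)}$. White noise gives $m=s$. Any autocorrelation gives $m=2s-2$, whatever the number of nonzero coefficients. Symmetry gives $m=(q+1)s$.

It is known for independent data that unconditional moments do not guarantee the usual rates. Han and Wellner (2019) show this for least squares, Li and Neykov (2026) give a minimax example, and Kuchibhotla and Patra (2022) discuss the role of a bounded conditional variance. Chichignoud and Lederer (2014) obtain pointwise rates when the noise level vanishes at a point. The white-noise exponent in (1.2) is what these works would lead one to expect. To our knowledge, the dependence of the exponent on $\phi$ is new. We borrow two ideas: using later innovations, from Linton and Mammen (2008), and hiding a mean shift in rare large values, as in Devroye et al. (2016).

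Section 2 describes the estimator and Section 3 contains the results and proofs. Section 4 gives a numerical illustration, and Section 5 concludes.

## 2 Notations and estimation procedure

Write $Z_t=(t/T,X_t)$, $\Phi_0=1$ and $\Phi_j=-\phi_j$, so that $\sum_{j=0}^p\Phi_j(t/T)e_{t-j}=\epsilon_t$. The processes are indexed by $t\le T$, we set $\phi(u)=\phi(0)$ for $u<0$, and $e_t$ is the causal solution. For $\tau\ge0$ define
$$
h=r_T(\tau)^{1/2},\qquad V=Th^6,\qquad M=\max(1,V\tau^2),\qquad a=(VM)^{1/2}. \tag{2.1}
$$
By (1.2), $h$ is the root of $\max(hV^{s/2},hV^{s-1}\tau^{s-2})=1$, whose left side increases with $h$. Hence
$$
ha^s=M,\qquad V\le h^{-2/s},\qquad M>1\iff\tau>\tau_*, \tag{2.2}
$$
and $V\to\infty$ uniformly over bounded $\tau$. Put $b=1/\lceil T^{5/26}\rceil$ and $H=T^{-2/13}$. Then $TH^4b^2\le1$, and for $s\ge4$ and large $T$,
$$
b\le T^{-1/6}\le h\le H,\qquad b^6\asymp H/T,\qquad H^3\le b^2,\qquad Vb^2\le h^2. \tag{2.3}
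$$

*Step 1. The preliminary estimator of $g$.* Cut $[0,1]^2$ into square *cells* of side $b$, and call their projections on the time axis *strips*. In each cell let $\tilde g$ be the least squares affine fit of $Y_t$ on $Z_t$. Put $\tilde e_t=Y_t-\tilde g(Z_t)$ and $\tilde{\mathbf e}_{t-1}=(\tilde e_{t-1},\dots,\tilde e_{t-p})^\top$.

*Step 2. The estimator of $\phi$.* Fix a large integer $N$, and let $[y]_N$ be $y$ clipped to $[-N,N]$. Let $\iota_t$ be the bounded vector with entries $[Y_{t-j}]_N$ and $1\{\lceil NX_{t-j}\rceil=l\}$, for $1\le j\le p$ and $1\le l\le N$. For a strip $J$ with centre $u_J$, put $v_t=(1,(t/T-u_J)/b)^\top$ and
$$
\tilde G_J=\frac1{Tb}\sum_{t/T\in J}(v_t\otimes\iota_t)(v_t\otimes\tilde{\mathbf e}_{t-1})^\top,\qquad
\tilde y_J=\frac1{Tb}\sum_{t/T\in J}(v_t\otimes\iota_t)\tilde e_t .
$$
Let $\vartheta=(\vartheta_1^\top,\vartheta_2^\top)^\top$ minimize $|\tilde y_J-\tilde G_J\vartheta|$, and set $\tilde\phi(u)=\vartheta_1+\vartheta_2(u-u_J)/b$ on $J$. Define $\tilde\Phi_j$ accordingly, and put $\tilde\epsilon_t=\sum_j\tilde\Phi_j(t/T)\tilde e_{t-j}$.

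*Step 3. The refined estimator of $g$.* Let $k$ maximize $|\tilde\phi_k(u_0)|$. Let $\tilde\tau$ be the largest of the numbers $2^i\tau_*$, $i\ge0$, not exceeding $\max(\tau_*,|\tilde\phi_k(u_0)|)$. Compute (2.1) at $\tilde\tau$. Consider the pseudo-responses
$$
Y_t^{(j)}=\tilde g(Z_t)+\tilde\epsilon_{t+j}\big/\tilde\Phi_j((t+j)/T),\qquad j=0,k.
$$
Here $Y_t^{(0)}$ is the usual prewhitened response, and we give it weight one. We give $Y_t^{(k)}$ the weight $w_t|\tilde\phi_k((t+k)/T)|/\tilde\tau$, where $w_t=0$ if $\tilde\tau=\tau_*$, and otherwise
$$
w_t=\frac{\min(A_t,a)^2}{V},\qquad A_t=\max_{0\le j\le p}|Y_{t-j}|. \tag{2.4}
$$
Take the three squares $(u_0,x_0)+h(y+[0,\frac18]^2)$ with $y\in\{(0,0),(\frac12,0),(0,\frac12)\}$. In each, form the weighted mean of the pseudo-responses with $Z_t$ in the square, and the same weighted mean of the $Z_t$. Let $\hat g$ be the value at $(u_0,x_0)$ of the affine function through the three resulting points. Quantities that are undefined are set to zero.

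## 3 Main results

Fix $p\ge1$, $s>2$, $\beta>s/(s-2)$ and $K,L\ge1$. Let $\mathcal G_t=\sigma(e_{t-1},e_{t-2},\dots,X_t,X_{t-1},\dots)$. We use the following conditions.

**(A1)** The $\phi_k$ and their first two derivatives are continuous and bounded by $K$, and $\sum_j\Phi_j(u)z^j\ne0$ for $|z|<1+1/K$.

**(A2)** $g$ and its partial derivatives up to order two are continuous and bounded by $L$ on $[0,1]^2$.

**(A3)** The $\epsilon_t$ are i.i.d. with $E\epsilon_t^2\ge1/L$ and $E|\epsilon_t|^s\le L$. Moreover $E(\epsilon_t|\mathcal G_t)=0$ and $E(e_t|X_t,X_{t-1},\dots)=0$.

**(A4)** $\{X_t,e_t\}$ is $\alpha$-mixing with $\alpha(k)\le Lk^{-\beta}$.

**(A5)** $X_t$ takes values in $[0,1]$ and has a density between $1/L$ and $L$. For $1\le j\le p$, the pair $(X_t,X_{t+j})$ has a density bounded by $L$.

Let $\mathcal F$ be the set of $\phi$ satisfying (A1), and $\mathcal P_T(\phi)$ the set of models (1.1) satisfying (A2)–(A5). The letter $C$ denotes constants depending only on $p,s,\beta,K,L,u_0,x_0$. Throughout, $T$ is large, and $O_p$ is uniform over these classes.

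**Remark 3.1.** (A1)–(A4) are uniform versions of the assumptions of Li and Li (2020), with stability made explicit and a weaker mixing exponent. (A5) replaces their condition on the stationary approximation of $X_t$, and its pairwise bound is additional. Our upper bounds do not need local stationarity. The models in our lower bounds have it.

Let $\mathbf A_t$ be the companion matrix of $\phi(t/T)$. As in Künsch (1995), there is $\varrho<1$ such that
$$
\|\mathbf A_t\mathbf A_{t-1}\cdots\mathbf A_{t-j+1}\|\le C\varrho^j. \tag{3.1}
$$
Indeed, these matrices lie in a compact set with spectral radii at most $K/(K+1)$, so they have a common power $j_0$ of norm at most $1/4$. A product of $j_0$ consecutive ones is within $O(1/T)$ of such a power.

In particular $\|e_t\|_s\le C$. Also $e_t$ is locally stationary. Its difference from the stationary solution $e_t(u)$ solves the recursion driven by $\sum_k\{\phi_k(t/T)-\phi_k(u)\}e_{t-k}(u)$, to which (3.1) applies.

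### 3.1 The lower bound

We build the models from independent blocks. The block at time $t$ contains $X_t$ and one component of each of $\epsilon_t,\dots,\epsilon_{t+p}$.

**Lemma 3.1.** Let $\omega_t=(X_t,\eta_{t,0},\dots,\eta_{t,p})$, $t\le T$, be independent vectors such that, for a constant $C_0$:

1. $X_t$ is uniform on $[0,1]$, and the $\eta_{t,j}$ are i.i.d. over $t$ and $j$, with $E\eta_{t,j}^2\ge1$ and $E|\eta_{t,j}|^s\le C_0$;
2. $E(\eta_{t,j}|X_t,\eta_{t,0},\dots,\eta_{t,j-1})=0$;
3. adding a number $v$ to $\eta_{t,0}$ changes the law of $\omega_t$ by at most $C_0|v|$ in total variation.

Put $\epsilon_t=\sum_{j=0}^p\eta_{t-j,j}$. Then, for all $\phi\in\mathcal F$, (A3)–(A5) hold once $L$ exceeds a constant depending on $C_0,p,s,\beta,K$. The mixing is geometric, and $E(e_t|X_i,i\le T)=0$. If $g$ vanishes near $u=0$ and $u=1$, the data are a function, not depending on $g$, of the independent vectors
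$$
O_t=(X_t,\eta_{t,0}+d_{t,0},\dots,\eta_{t,p}+d_{t,p}),\qquad d_{t,j}=\Phi_j((t+j)/T)\,g(Z_t),
$$
where $d_{t,j}=0$ for $t\le0$.

*Proof.* Each $\eta_{i,j}$ enters only $\epsilon_{i+j}$, so the $\epsilon_t$ are i.i.d. Condition on all regressors and on all $\eta_{i,j}$ with $i+j<t$. By independence of the blocks and property 2, each $\eta_{t-j,j}$ then has mean zero. This gives (A3) and $E(e_t|X_i,i\le T)=0$. Condition (A5) is clear. With $Y_t=e_t$ for $t\le0$,
$$
\sum_j\Phi_j(t/T)Y_{t-j}=\sum_j(\eta_{t-j,j}+d_{t-j,j}),
$$
which proves the last assertion.

For mixing, fix $t$ and $t'=t+k$ with $k>p$. Write $e_i=e_i'+e_i''$, where $e_i''$ is the contribution of the blocks up to time $t$. It solves the homogeneous recursion for $i>t+p$, and $E|e_i''|\le C\varrho^{i-t}$ for $i>t$. Put
$$
\Delta_i=\sum_j\Phi_j(i/T)\,e''_{i-j}\,1\{i-j\ge t'-p\}.
$$
This vanishes unless $t'-p\le i<t'$. Adding $\Delta_i$ to $\eta_{i,0}$ at these $p$ times turns $e_i'$ into $e_i$ for all $i\ge t'$. So, given the blocks up to time $t$, the law of $(X_i,e_i)_{i\ge t'}$ is within $C_0\sum_i|\Delta_i|$ of the fixed law of $(X_i,e_i')_{i\ge t'}$. Taking expectations gives $\alpha(k)\le C\varrho^k$, with $C$ independent of $L$. ∎

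**Theorem 3.1.** Let $s>2$. There are $L_0$ and $c_0>0$ such that, for $L\ge L_0$, large $T$ and every $\phi\in\mathcal F$,
$$
\inf_{\check g}\ \sup_{P\in\mathcal P_T(\phi)}P\{|\check g-g(u_0,x_0)|\ge c_0\,r_T(\tau)\}\ge\tfrac14 .
$$
The infimum is over all estimators, which may depend on $\phi$. The bound already holds for two models with the same innovation law, i.i.d. uniform regressors, geometric mixing and $E(e_t|X_i,i\le T)=0$.

*Proof.* Use (2.1), and let $B=[x_0-h,x_0+h]$.

(i) *The null model.* Take $g=0$. Let $\xi_0,\dots,\xi_p$ be i.i.d., equal to $1$ and to $-1$ with probability $\mu/2$ each and to zero otherwise, where $\mu=h/\{(p+1)M\}$. Since $P(\xi\ne0)\le h/M\le h$, we can couple $\xi$ with a uniform $X$ as follows. If $X\notin B$, then $\xi=0$. Given $X=x\in B$, the vector $\xi$ has the law $Q$ with $Q(v)=P(\xi=v)/(2h)$ for $v\ne0$. Thus $Q(\xi\ne0)\le1/(2M)$.

Let $\zeta_0,\dots,\zeta_p$ be i.i.d. with the standard logistic density $f$, independent of $(X,\xi)$. Put $\eta_j=a\xi_j+\zeta_j$. By (2.2), $E|a\xi_j|^s\le1$. Every null block has this law, and Lemma 3.1 applies.

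(ii) *The alternative.* Choose a smooth $\Psi$ supported in $(-1,1)^2$, with $\Psi(0,0)=1$ and $\int\Psi(v,y)\,dy=0$ for all $v$. For a small constant $\theta\in(0,1]$ take
$$
g(u,x)=\theta h^2\,\Psi\Big(\frac{u-u_0}h,\frac{x-x_0}h\Big), \tag{3.2}
$$
which satisfies (A2) for large $L_0$.

Let $\lambda(y)=-f'(y)/f(y)=\tanh(y/2)$. This function is odd, $\lambda$ and $\lambda'$ are bounded, and $E\zeta_j\lambda(\zeta_j)=1$. Put
$$
\chi_j=1\{\xi_i=0\text{ for all }i<j\},\qquad \pi_j=Q(\xi_j\ne0\mid\chi_j=1),\qquad
\ell_j=\chi_j\Big\{\frac{\xi_j}{a\pi_j}-\lambda(\zeta_j)\Big\}.
$$
We have $Q(\chi_j=1,\xi_j\ne0)=(1-\mu)^j\mu/(2h)$ and $Q(\chi_j=1)\ge1/2$, so $\pi_j\asymp1/M$. Hence $a^2\pi_j\asymp V$. Also $M/a=\max(V^{-1/2},\tau)$, so $\ell_j$ is bounded.

Under the alternative, let $(X,\xi,\zeta)$ in block $t$ have density
$$
1+\sum_{j=0}^pd_{t,j}\,\ell_j
$$
with respect to its null law. This is positive, because $|d_{t,j}|\le C\theta h^2$.

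(iii) *The alternative satisfies Lemma 3.1.* The factor $d_{t,j}$ is a function of $X$ that vanishes off $B$ and integrates to zero over $B$. Since $Q$ does not depend on $x\in B$, the law of $(\xi,\zeta)$ is unchanged. Since $\ell_j$ has null mean zero given $X$, the law of $X$ is unchanged. This gives property 1. Property 3 holds because $\lambda$ and $\lambda'$ are bounded.

For property 2, condition under the null on $X\in B$ and on $(\xi_i,\zeta_i)_{i<j}$. We must show that $\eta_j$ and every product $\eta_j\ell_i$ have mean zero. Changing the sign of $(\xi_j,\zeta_j)$ preserves the null law, negates $\eta_j$, and preserves $\ell_i$ for $i\ne j$. This leaves only $\eta_j\ell_j$. It vanishes if $\chi_j=0$, and otherwise its conditional mean is
$$
a\pi_j/(a\pi_j)-E\zeta_j\lambda(\zeta_j)=0.
$$

(iv) *The two models are close.* The vector $O_t$ is a function of $(X,\xi,y)$, where $y_j=\zeta_j+d_{t,j}$. The likelihood ratio of $(X,\xi,y)$ equals one off $B$. On $B$ it equals
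$$
\prod_j\frac{f(y_j-d_{t,j})}{f(y_j)}\,\Big\{1+\sum_jd_{t,j}\,\ell_j(\xi,y-d_t)\Big\}.
$$
Uniformly in $y$ and $|v|\le1$, we have $f(y-v)/f(y)=1+v\lambda(y)+O(v^2)$. So the ratio is
$$
1+\sum_jd_{t,j}\Big\{\frac{\chi_j\xi_j}{a\pi_j}+(1-\chi_j)\lambda(y_j)\Big\}+O(\theta^2h^4).
$$
Given $X\in B$, the term in braces has null second moment at most $C/V+1\{j\ge1\}/M$. For $j\ge1$ we have $|d_{t,j}|\le C\theta h^2(\tau+h)$. The chi-square divergence of block $t$ is therefore at most
$$
C\theta^2h^5\Big(\frac1V+\frac{\tau^2}M+h^2\Big)\le\frac{C\theta^2h^5}V .
$$
At most $2Th+1$ blocks differ, and $Th^6=V$. By Lemma 3.1, the Kullback–Leibler divergence between the laws of the data is at most $C\theta^2$, which is at most $1/2$ for small $\theta$. By Pinsker's inequality their total variation distance is at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. The two values of $g(u_0,x_0)$ differ by $\theta r_T(\tau)$. This proves the theorem with $c_0=\theta/2$. ∎

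**Corollary 3.1.** In the setting of Theorem 3.1, restrict the infimum to functions of $(X_t,\,g(Z_t)+\epsilon_t)_{1\le t\le T}$. Then the bound holds for every $\phi\in\mathcal F$ with $T^{-s/(3s+1)}$ in place of $r_T(\tau)$.

*Proof.* Take the blocks constructed for $\phi\equiv0$. By Lemma 3.1 they also define two models in $\mathcal P_T(\phi)$. The prewhitened samples of these models are the data of the two models with $\phi\equiv0$. ∎

**Remark 3.2.** The construction explains the exponent. A visit of $X_t$ to $B$ is accompanied or shortly followed by a shock of size $a$, with probability of order $1/M$. Until the shock arrives, a shift in $g$ can be hidden in its sign, and the information per visit is of order $1/V$. After the shock, independence of the innovations prevents this from being repeated, and the later innovations supply information of order $\tau^2/M$. The weights (2.4) are designed to collect this second part.

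### 3.2 Asymptotic results on the preliminary estimators

From now on $s\ge4$. Put $D_t=\tilde g(Z_t)-g(Z_t)$. Call $\nu_t$ *local* if it is a function, possibly depending on $t$, of $(X_i,e_i)$ for $|i-t|\le2p$. We use Davydov's (1968) inequality: if $U$ and $U'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\mathrm{Cov}(U,U')|\le12\,\alpha^{1-2/s}\|U\|_s\|U'\|_s$.

**Lemma 3.2.** If $\nu_t$ is local and $\|\nu_t\|_s\le\kappa$ for $t$ in a set $\mathcal T$, then
$$
\mathrm{Var}\Big(\sum_{t\in\mathcal T}\nu_t\Big)+\sum_{\text{cells }c}\mathrm{Var}\Big(\sum_{t\in\mathcal T}\nu_t1\{Z_t\in c\}\Big)\le C\kappa^2|\mathcal T| .
$$

*Proof.* The first term is bounded by Davydov's inequality, since $\beta(1-2/s)>1$. For the second, assign a sign to each cell and apply the first bound to $\nu_t$ times the sign of the cell containing $Z_t$. Then average over all assignments of signs. ∎

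**Lemma 3.3.** (a) $\max\{|D_t|:|t/T-u_0|\le2H\}=O_p(b)$.

(b) There is an event $\mathcal E$ with $P(\mathcal E)\to1$ and the following property. Let $\mathcal T\subset\{1,\dots,T\}$ be an interval of at most $CT\delta$ times, where $\delta\ge b$. Let $\nu_t$ be local, with $|\nu_t|\le1$ and $E|\nu_t|1\{Z_t\in c\}\le\kappa b$ for all cells $c$, where $\kappa\le L$. Then on $\mathcal E$,
$$
\Big|\sum_{t\in\mathcal T}\nu_tD_t\Big|\le Cb^2\sum_{t\in\mathcal T}|\nu_t|+|\Lambda|+\Theta,
$$
for random variables with $E\Lambda^2\le C\kappa^2T\delta$ and $0\le E\Theta\le C\delta/b^2$.

*Proof.* Let $\mathbf z_t\in\mathbb R^3$ consist of $1$ and the difference between $Z_t$ and the centre of its cell, divided by $b$. Put
$$
\hat S_c=\sum_{Z_t\in c}\mathbf z_t\mathbf z_t^\top,\qquad S_c=E\hat S_c,\qquad U_c=\sum_{Z_t\in c}\mathbf z_te_t .
$$
By (A3), $EU_c=0$. By (A5), the eigenvalues of $S_c$ are of exact order $Tb^2$. Let $\mathcal E$ be the event that $\|\hat S_c-S_c\|\le\lambda_{\min}(S_c)/2$ for all $c$. Lemma 3.2 and Chebyshev's inequality give $P(\mathcal E^c)\le C/(Tb^4)\to0$. On $\mathcal E$, Taylor's formula gives
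$$
D_t=\mathbf z_t^\top\hat S_c^{-1}U_c+O(b^2)\qquad\text{for }Z_t\in c .
$$
Summed over the cells involved in (a), $\sum_c|U_c|^2=O_p(TH)$ by Lemma 3.2. Since $(TH)^{1/2}/(Tb^2)\asymp b$, this proves (a).

For (b), enlarge $\mathcal T$ to the times in a union of strips, with $\nu_t=0$ at the added times. Sums over $c$ now run over the cells in these strips. Put $R_c=\sum_{Z_t\in c}\mathbf z_t\nu_t$ and $\mathbf m_c=S_c^{-1}ER_c$. Then $|\mathbf m_c|\le C\kappa$, and
$$
\sum_cR_c^\top\hat S_c^{-1}U_c=\sum_c\mathbf m_c^\top U_c+\sum_c(R_c-\hat S_c\mathbf m_c)^\top\hat S_c^{-1}U_c .
$$
Let $\Lambda$ be the first sum on the right. It is a sum of centred local variables with $L^s$ norms at most $C\kappa$. On $\mathcal E$, the second sum is bounded in absolute value by
$$
\Theta=\frac C{Tb^2}\sum_c\big(|R_c-\hat S_c\mathbf m_c|^2+|U_c|^2\big).
$$
The vector $R_c-\hat S_c\mathbf m_c=\sum_{Z_t\in c}\mathbf z_t(\nu_t-\mathbf z_t^\top\mathbf m_c)$ has mean zero and bounded local summands. Both moment bounds now follow from Lemma 3.2. ∎

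**Lemma 3.4.** If $N$ is a sufficiently large constant, then $\sup_{|u-u_0|\le2H}|\tilde\phi(u)-\phi(u)|=O_p(b^2)$.

*Proof.* Let $G_J,y_J$ be $\tilde G_J,\tilde y_J$ with $e$ in place of $\tilde e$. Maxima are over the $O(H/b)$ strips meeting $[u_0-2H,u_0+2H]$. Apply Lemma 3.3(b) with $\delta=b$ and $\kappa=L$, and bound the maxima of $\Lambda^2$ and $\Theta$ by their sums. By (2.3),
$$
\max_J\big(\|\tilde G_J-G_J\|+|\tilde y_J-y_J|\big)=O_p\Big(b^2+\frac{(TH)^{1/2}+H/b^2}{Tb}\Big)=O_p(b^2).
$$
Since $\iota_t$ is bounded, Lemma 3.2 gives in the same way
$$
\max_J\big(\|G_J-EG_J\|+|y_J-Ey_J|\big)=O_p(b^2).
$$
Let $\vartheta_J=(\phi(u_J)^\top,b\phi'(u_J)^\top)^\top$. Taylor's formula and $E\iota_t\epsilon_t=0$ give $|Ey_J-(EG_J)\vartheta_J|\le Cb^2$. It remains to bound the smallest singular value of $EG_J$ away from zero.

We have $|y-[y]_N|\le y^2/N$ and $EY_t^4\le C$. So, for $t/T\in J$, the variable
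$$
[Y_{t-j}]_N-\sum_lg(u_J,l/N)\,1\{\lceil NX_{t-j}\rceil=l\}
$$
is within $C(N^{-1}+b)$ of $e_{t-j}$ in $L^2$, with $C$ independent of $N$. Hence there is a matrix $\mathbf B_J$, with norm bounded in terms of $N$, such that $\mathbf B_JEG_J$ is within $C(N^{-1}+b)$ of
$$
\frac1{Tb}\sum_{t/T\in J}v_tv_t^\top\otimes E\,\mathbf e_{t-1}\mathbf e_{t-1}^\top .
$$
The vector $\mathbf e_{t-1}$ is a bounded unit triangular matrix times $(\epsilon_{t-1},\dots,\epsilon_{t-p})^\top$, plus an independent vector. So the last display has smallest eigenvalue at least $1/C$. Taking $N$ large completes the proof. ∎

Put $\Xi_t=1+\sum_{|i|\le p}|e_{t+i}|$. Lemmas 3.3(a) and 3.4 give, uniformly for $|t/T-u_0|\le H$ and $0\le j\le p$,
$$
\tilde\epsilon_{t+j}=\epsilon_{t+j}-\sum_{i=0}^p\Phi_iD_{t+j-i}+O_p(b^2)\,\Xi_t . \tag{3.3}
$$
Here and below, coefficients that accompany time $t+j$ are evaluated at $(t+j)/T$.

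### 3.3 Asymptotic results on the refined estimator

**Theorem 3.2.** Let $s\ge4$, and let $N$ be as in Lemma 3.4. The estimator of Section 2 satisfies
$$
\lim_{R\to\infty}\limsup_{T\to\infty}\ \sup_{\phi\in\mathcal F}\ \sup_{P\in\mathcal P_T(\phi)}P\{|\hat g-g(u_0,x_0)|>R\,r_T(\tau)\}=0 .
$$

*Proof.* With probability tending to one, the supremum in Lemma 3.4 is at most $H=o(\tau_*)$. Then $\tilde\tau/\max(\tau,\tau_*)\in[1/4,2]$. If also $\tilde\tau>\tau_*$, then $\tilde\phi_k$ has constant sign and $|\tilde\phi_k|\ge\tilde\tau/2$ on $[u_0-2H,u_0+2H]$. There are at most $4p$ possible pairs $(\tilde\tau,k)$, and $r_T(\tilde\tau)\asymp r_T(\tau)$ for each. By a union bound we may treat the pair as nonrandom. We write $\tau$ for $\tilde\tau$.

The three weighted means of the $Z_t$ lie within $O(h)$ of $(u_0,x_0)$ and span a triangle of area at least $h^2/16$. The interpolation coefficients are therefore bounded. By Taylor's formula, it suffices to show that in each square the weighted mean of $Y_t^{(j)}-g(Z_t)$ is $O_p(h^2)$.

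Fix a square and let $I_t$ indicate that $Z_t$ lies in it. Sums below run over the $O(Th)$ times in its time range. Put
$$
n=Th^2,\qquad W=\sum I_t(1+w_t),\qquad \bar W=EW\ge n/C .
$$
We have $w_t\le M\le CV$. Lemma 3.2 gives $\mathrm{Var}(W)/\bar W^2\le CV^2Th/n^2=CVh^3\to0$. The total weight is at least $W/2$. So it suffices to show that the weighted sum
$$
\sum I_t(D_t+\tilde\epsilon_t)\ \pm\ \frac1\tau\sum I_tw_t(\tilde\Phi_kD_t+\tilde\epsilon_{t+k}) \tag{3.4}
$$
is $O_p(h^2\bar W)$. The second sum is present only when $\tau>\tau_*$. In that case $M=V\tau^2$, $a=V\tau$ and $1/\tau\le V^{1/2}$.

Substitute (3.3) in (3.4). The terms in $D_t$ cancel up to the remainder, and four kinds of terms are left.

(i) *The current innovation.* By (2.2), $a^{2-s}=Vh$. Considering $A_t\le a$ and $A_t>a$ separately gives
$$
A_t^2\le V(1+w_t)+VhA_t^s .
$$
When $\tau=\tau_*$, this uses $a^2=V$. Also $|\epsilon_t|\le C(1+A_t)$ and $EA_t^s\le C$. The $I_t\epsilon_t$ are martingale differences, so
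$$
E\Big(\sum I_t\epsilon_t\Big)^2\le C(V\bar W+Vh\cdot Th)\le CV\bar W .
$$
Since $V/n=h^4$, we have $(V\bar W)^{1/2}\le Ch^2\bar W$.

(ii) *The later innovation.* Since $k\ge1$, the $I_tw_t\epsilon_{t+k}$ are martingale differences. We have $w_t/\tau^2=Vw_t/M\le VA_t^2/a^2$. Using $y^2\le1+y^s$, $w_t\le M$ and $Ma^{-s}=h$, we get
$$
\frac{w_t^2\epsilon_{t+k}^2}{\tau^2}\le Vw_t\Big(\frac{A_t|\epsilon_{t+k}|}a\Big)^2\le Vw_t+Vh\,A_t^s|\epsilon_{t+k}|^s .
$$
Now $A_t\le L+\max_{0\le j\le p}|e_{t-j}|$, and this bound is independent of $\epsilon_{t+k}$. Therefore $EA_t^s|\epsilon_{t+k}|^s\le C$. This is the key use of the independence of the innovations. As in (i), $\tau^{-1}\sum I_tw_t\epsilon_{t+k}$ has second moment at most $CV\bar W$.

(iii) *The errors of $\tilde g$.* These are boundedly many sums of $D_{t+j}$ with $1\le|j|\le p$. Up to bounded nonrandom factors, their weights are $I_t$ or $(M/\tau)\,I_tw_t/M$. Both $I_t$ and $I_tw_t/M$ are bounded by one and are local at time $t+j$. By (A5), $E\,I_t1\{Z_{t+j}\in c\}\le Lhb$.

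Apply Lemma 3.3(b) with $\delta=h$ and $\kappa=Lh$. Since $1/\tau\le V$ and $M/\tau\le CV$, the total is
$$
O_p\Big(Vb^2\bar W+V\big\{(Th^3)^{1/2}+h/b^2\big\}\Big).
$$
By (2.2) and (2.3),
$$
Vb^2\le h^2,\qquad (Th^3)^{1/2}=(Vh)^{1/2}h^{-2}\le h^{-2},\qquad h/b^2\le h^{-2}. \tag{3.5}
$$
As $Vh^{-2}=h^2n$, the total is $O_p(h^2\bar W)$.

(iv) *The remainder in (3.3).* We have $\Xi_t\le a+a^{1-s}\Xi_t^s=a(1+h\Xi_t^s/M)$. Since $1+w_t\le2M$,
$$
(1+w_t)\Xi_t\le a(1+w_t+2h\Xi_t^s).
$$
Thus $E\sum I_t(1+w_t)\Xi_t\le Ca\bar W$. We have $a\le CV$, and $a/\tau=V$ when the second sum in (3.4) is present. So the remainder contributes $O_p(Vb^2\bar W)=O_p(h^2\bar W)$.

Combining (i)–(iv) proves the theorem. ∎

### 3.4 Conditionally symmetric innovations

The rate (1.2) does not depend on how many coefficients are nonzero. Under symmetry it does, so the set of nonzero coefficients, which Li and Li select by their ULASSO method, determines the exponent.

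**Theorem 3.3.** Let $s\ge4$, let $L$ be sufficiently large, and fix $\phi\in\mathcal F$. Put $q=\#\{k:\phi_k(u_0)\ne0\}$ and $m=(q+1)s$. Consider the models in $\mathcal P_T(\phi)$ in which $\epsilon_t$ is symmetric given $\mathcal G_t$. Over this class, the lower bound of Theorem 3.1 holds with $T^{-m/(3m+1)}$ in place of $r_T(\tau)$. There is also an estimator, not using $\phi$, whose error is $O_p(T^{-m/(3m+1)})$ uniformly over the class. The constants may depend on $\phi$.

*Proof.* Let $\mathcal S=\{j\ge0:\Phi_j(u_0)\ne0\}$, which has $q+1$ elements. Redefine
$$
h=T^{-m/(6m+2)},\qquad V=Th^6=h^{-2/m},\qquad a=V^{1/2}.
$$
Relations (2.3) and (3.5) still hold.

*Lower bound.* Let $\sigma_0,\dots,\sigma_p$ be i.i.d., equal to $a$ with probability $(2h)^{1/(q+1)}$ and to $1$ otherwise. Then $E\sigma_j^s\le3$. Draw $X$ uniformly from $B=[x_0-h,x_0+h]$ if $\sigma_j=a$ for all $j\in\mathcal S$, an event of probability $2h$. Otherwise draw it uniformly from $[0,1]\setminus B$. Put $\eta_j=\sigma_j\zeta_j$, with standard normal $\zeta_j$ independent of each other and of $(X,\sigma)$.

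Lemma 3.1 applies. Under the conditioning in its proof, the $\eta_{t-j,j}$ are independent and symmetric, so $\epsilon_t$ is conditionally symmetric. Use these blocks with $g=0$ and with (3.2). For $j\notin\mathcal S$ we have $|d_{t,j}|\le C\theta h^3$. Revealing the $\sigma_j$, the Kullback–Leibler divergence is at most
$$
\sum_t\sum_jE\frac{d_{t,j}^2}{2\sigma_j^2}\le C\,Th\cdot\theta^2h^5(V^{-1}+h^2)\le C\theta^2 .
$$
The bound follows as before.

*Upper bound.* By Lemma 3.4, $\{j:|\tilde\Phi_j(u_0)|>b\}=\mathcal S$ with probability tending to one, so we may treat $\mathcal S$ as known. On the time range used, the $\tilde\Phi_j$ with $j\in\mathcal S$ then have constant signs and are bounded away from zero.

Let $\psi(y)=N'a\arctan\{y/(N'a)\}$ for a large constant $N'$. This function is odd, with $|\psi|\le Ca$, $0<\psi'\le1$ and $|\psi''|\le1$. Carry out Step 3 with the pseudo-responses
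$$
\tilde g(Z_t)+\frac{\psi(\tilde\epsilon_{t+j})}{\tilde\Phi_j\,\psi'(\tilde\epsilon_{t+j})},\qquad j\in\mathcal S,
$$
and the weights $|\tilde\Phi_j|\psi'(\tilde\epsilon_{t+j})$. Define $I_t$ and $n$ as before. We show that the total weight is at least $n/C$ with probability tending to one, and that the weighted sum of errors is $O_p(h^2n)$.

By Hölder's inequality, $\sum I_t\Xi_t=O_p(nh^{-1/s})$. By (3.3) and Lemma 3.3(a), $\psi'(\tilde\epsilon_{t+j})=\psi'(\epsilon_{t+j})+O_p(b)\Xi_t$. Since $\psi'\ge1/2$ on $[-N'a,N'a]$, the total weight is at least
$$
C^{-1}\sum I_t\,1\Big\{\min_{j\in\mathcal S}|\epsilon_{t+j}|\le N'a\Big\}-O_p(bh^{-1/s}n).
$$
By independence, the event in braces fails with probability at most $L^{q+1}(N'a)^{-m}=L^{q+1}N'^{-m}h$. On the other hand, $EI_t\ge h/(8L)$. For large $N'$ the sum therefore has mean at least $n/C$, and by Lemma 3.2 its variance is $O(Th)=o(n^2)$. As $bh^{-1/s}\to0$, the claim about the total weight follows.

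Up to a sign depending only on $j$, a weighted error equals $\tilde\Phi_j\psi'(\tilde\epsilon_{t+j})D_t+\psi(\tilde\epsilon_{t+j})$. By (3.3), Lemma 3.3(a) and Taylor's formula, this is
$$
\psi(\epsilon_{t+j})-\psi'(\epsilon_{t+j})\sum_{i\ne j}\Phi_iD_{t+j-i}+O_p(b^2)\,\Xi_t .
$$
Multiply by $I_t$ and sum over $t$. By symmetry, the first terms are martingale differences, and their sum is $O_p((Vn)^{1/2})=O_p(h^2n)$. By Lemma 3.3(b) and (3.5), the second terms contribute $O_p(b^2n+h^{-2})=O_p(h^2n)$. The last terms contribute $O_p(b^2h^{-1/s}n)$. This is also $O_p(h^2n)$, because $b^2\le T^{-3/8}\le h^{9/4}\le h^{2+1/s}$. ∎

## 4 Numerical illustration

Table 1 lists the exact minimax exponents for fixed $\phi$. No simulation is involved.

| $s$ | $\phi(u_0)=0$ | $\phi(u_0)\ne0$ | symmetric, $q=1$ | symmetric, $q=2$ |
|---|---|---|---|---|
| 4 | 4/13 | 6/19 | 8/25 | 12/37 |
| 6 | 6/19 | 10/31 | 12/37 | 18/55 |

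*Table 1: The exponent $\gamma$ in the minimax rate $T^{-\gamma}$.*

The exponent can change along a single series. Model (a) in the simulations of Li and Li has $\phi_1(u)=-0.1+0.6\sin(2\pi u)$. For this coefficient function and $s=4$, the minimax exponent is $4/13$ at the two zeros of $\phi_1$ and $6/19$ at all other interior times.

The least favourable laws in Section 3 depend on $T$, as is usual for minimax bounds. The next example shows that the rate $T^{-1/3}$ also fails for the local linear estimator at a fixed law.

**Example 1.** Let $s\ge4$, $g=0$ and $\phi=0$. Let $X_t$ be i.i.d. uniform, and let $\epsilon_t=|X_t-x_0|^{-\kappa}\zeta_t$, with independent standard normal $\zeta_t$ and $0<\kappa<1/s$. Conditions (C1)–(C7) of Li and Li hold with $h=T^{-1/6}$ and a large mixing exponent.

Their preliminary estimator at $(u_0,x_0)$ has weights that sum to one, carried by $O_p(Th^2)$ observations with $|X_t-x_0|\le Ch$. Given the regressors, it is centred normal. By the Cauchy–Schwarz inequality, its variance is at least of order $h^{-2\kappa}/(Th^2)$. Its error is thus at least of order $T^{-1/3+\kappa/6}$, whereas their Theorem 3.1 asserts $O_p(T^{-1/3}\sqrt{\log T})$. Their proof invokes Theorem 4.1 of Vogt (2012), whose condition (K3) bounds conditional moments and is not among their assumptions.

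## 5 Conclusion

For model (1.1) under (A1)–(A5) with $s\ge4$, we have found the pointwise minimax rate for every admissible coefficient function. Autocorrelation improves the exponent, and the exactly prewhitened sample does not contain the information needed for this improvement. The gain comes from independence of the innovations, which limits how often two of them can be large together, even on a rare event determined by the regressor.

These conclusions concern unconditional moment bounds. Under the conditional bounds of Vogt (2012), the rate $T^{-1/3}$ is attainable. Our lower bound in Theorem 3.1 holds for all $s>2$, but the upper bounds use $s\ge4$ and bounded pairwise densities. Matching upper bounds for $2<s<4$, the exact uniform rate over $(u,x)$, and the case of several regressors remain open.
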